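# A Statistical Limit on Automatic Annealing from Losses and Short Gradient Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what a learning rate rule has to observe in order to achieve $1/t$-annealing automatically from noisy examples. We consider bounded scalar rates which may depend on all past losses and gradients, with two restrictions. Directions of gradients can be compared only inside disjoint windows of length $O(t^\gamma)$, and the rates of a window are fixed before it starts. Rules driven by past losses or gradient magnitudes have $\gamma=0$.

For $\gamma<1$ and quadratic losses with Gaussian noise we prove a limit. Suppose a rule anneals as $1/t$, or has root mean square excess loss $O(1/t)$, for one Hessian and a set of targets of positive measure. Then for every $r>(1+\gamma)/2$ its learning curve fails to be $O(t^{-r})$ for some multiple of that Hessian. This exponent is sharp. Under moment conditions on the noise, simple annealing rules attain it on every smooth strongly convex problem without knowing the curvature, and with $\gamma=1$ they attain $O(1/t)$. Finally, for scalar Gaussian least squares, a loss-driven rule attains $O(1/t)$ in the mean by reheating at random times.

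## 1 On-line Learning and Learning Rate Rules

Let $d(z;\theta)$ be the loss of a parameter $\theta\in\mathbf R^m$ on an example $z$. Let $D(\theta)=E\,d(z;\theta)$ take its minimum $D_*$ at the target $\theta_*$. From a fixed initial value $\theta_1$ and i.i.d. examples $z_t$, on-line learning computes

$$
\theta_{t+1}=\theta_t-\eta_tg_t,\qquad g_t=\nabla d(z_t;\theta_t). \tag{1}
$$

We write

$$
e_t=\theta_t-\theta_*,\qquad \Delta_t=D(\theta_t)-D_*,\qquad \ell_t=d(z_t;\theta_t)-D_* .
$$

We call $E\Delta_t$ the learning curve and $(E\Delta_t^2)^{1/2}$ the RMS learning curve. Constants in $O(\cdot)$ may depend on the problem and on the rule.

Let $\lambda$ be the smallest eigenvalue of the Hessian at $\theta_*$. With $\eta_t=c/t$, the learning curve has the batch order $1/t$ if $2c\lambda>1$, and typically only the order $t^{-2c\lambda}$ if $2c\lambda<1$ [2, 8]. Since $\lambda$ is unknown, one would like the rate to tune itself.

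Murata [8] examines two rules for this purpose. The first, based on Sompolinsky, Barkai and Seung [14], reads the loss:

$$
\eta_{t+1}=\eta_t+\alpha\eta_t(\beta\ell_t-\eta_t). \tag{2}
$$

The second replaces $\ell_t$ by the length of a running average of the gradients. Its noise-free equations have the solution $\eta=1/(\lambda t)$, although with noise and a fixed averaging time the rate does not tend to zero.

In [8] the second rule is introduced for ease of implementation. This leaves two questions.

- If $D_*$ is known but the Hessian is not, could some better rule tune the annealing from the loss alone?
- If gradients must be averaged, how long must the average be?

Reversing all the gradients in an average does not change its length. We take this property as the definition of a class of rules.

**Definition 1.** Fix $\eta_0>0$ and times $1=t_1<t_2<\cdots$. The $k$-th *window* is $W_k=[t_k,t_{k+1})$. Its record and reversed record are

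$$
Z_k=(\ell_t,g_t)_{t\in W_k},\qquad Z_k^-=(\ell_t,-g_t)_{t\in W_k}.
$$

A *rule* gives the rates $\eta_t\in[0,\eta_0]$, $t\in W_k$, as measurable functions of $Z_1,\dots,Z_{k-1}$ and an independent random seed. These functions must be unchanged when any one $Z_j$ is replaced by $Z_j^-$. The rule has *window exponent* $\gamma$ if $t_{k+1}-t_k=O(t_k^\gamma)$.

A rule may use the time, the value $D_*$, and unlimited memory and computation. Unit windows already allow every function of the past values $\ell_t$ and $g_tg_t^T$. Thus $\gamma=0$ includes, after clipping to $[0,\eta_0]$, rule (2), reduction of the rate at a plateau of the training loss, and scalar rates of AdaGrad or Polyak type computed from past examples.

Longer windows also allow arbitrary inner products of gradients inside a window. The windows have to be disjoint for the definition to restrict anything: when $m=1$, the overlapping products $g_tg_{t+1}$ determine all signs up to a single reversal. A running average is therefore represented here by block averages of similar length.

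The nearest lower bounds known to us concern either prescribed schedules or one particular statistic. Ge *et al.* [4] show that every prescribed schedule loses a factor of nearly the condition number infinitely often on least squares. Kornowski and Shamir [6] prove a logarithmic loss for prescribed schedules on non-smooth convex problems. Pesme, Dieuleveut and Flammarion [10] show that Pflug's statistic [11], an average of inner products of successive gradients, is too noisy to detect stationarity in time. They obtain the order $1/t$ from an oracle diagnostic, and support a distance-based diagnostic by heuristics and experiments. Our lower bound holds for every feedback rule in Definition 1 with $\gamma<1$, and its price is a power of $t$.

Two remarks delimit the problem. First, we study the iterate (1) itself. A separately averaged estimator is efficient without tuning [12]. Second, a schedule of order $(\log t)/t$ gives the learning curve $O((\log t)/t)$ on all the quadratic problems below. The issue is what it costs to remove this slowly growing factor.

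## 2 Limit of Short Windows

For the lower bound we use the usual quadratic model of a neighborhood of the optimum.

**Definition 2.** The *Gaussian problem* $(Q,G,\theta_*)$ has the loss

$$
d(z;\theta)=\tfrac12e^TQe+\xi^Te+\zeta,\qquad e=\theta-\theta_*, \tag{3}
$$

where $z=(\xi,\zeta)$, and $\xi\sim N(0,G)$ and $\zeta\sim N(0,1)$ are independent. The matrices $Q$ and $G$ are positive definite, and $\eta_0\|Q\|\le1/2$.

In this section we fix $G$ and a rule with window exponent $\gamma\in[0,1)$. We denote the smallest eigenvalue of $Q$ by $\lambda$, and put

$$
\rho_\gamma=\frac{1+\gamma}{2}.
$$

### 2.1 Schedules and Errors

For a realized schedule $\eta=(\eta_t)$, let

$$
s_t=\sum_{i<t}\eta_i,\qquad A_t=1+\sum_{i<t}(i+1)\eta_i^2 .
$$

**Definition 3.** A schedule is *$1/t$-annealed* if $A_t=t^{o(1)}$ and its *annealing constant* $\liminf_t s_t/\log t$ is finite.

Every schedule with $\eta_t=O(1/t)$ qualifies. If $t\eta_t\to c$, the annealing constant is $c$.

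We also define a nominal squared error for curvature $\mu$ by

$$
v_1(\mu)=1,\qquad v_{t+1}(\mu)=(1-\mu\eta_t)^2v_t(\mu)+\eta_t^2 . \tag{4}
$$

For a prescribed schedule this is the familiar second moment recursion. For an adaptive rule it is a random variable, correlated with the noise that drives $e_t$.

Let $P_Q$ be the law of the learning process when $\theta_*$ is drawn from $N(\theta_1,I)$. The first lemma says that a short-window rule cannot use this correlation to beat the nominal error.

**Lemma 1.** *Let $\rho_\gamma<r<1$. Suppose the learning curve on $(Q,G,\theta_*)$ is $O(t^{-r})$ for almost every $\theta_*$. Then, $P_Q$-almost surely on the event $A_t=t^{o(1)}$,*

$$
v_t(\lambda)\le t^{-r+o(1)} .
$$

The second lemma says that a schedule which occurs on one problem also occurs on a flatter one, provided its error there is still too small to be seen.

**Lemma 2.** *Let $0<q<1$ and $r>\rho_\gamma$. Let $\mathcal E$ be a measurable set of schedules, each satisfying $A_t=t^{o(1)}$ and $v_t(q\lambda)=O(t^{-r})$. If $P_Q(\eta\in\mathcal E)>0$, then $P_{qQ}(\eta\in\mathcal E)>0$.*

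### 2.2 Price of Annealing

Applying the two lemmas in turn carries an annealing constant from one problem to flatter and flatter problems, until it is too small.

**Theorem 1.** *Consider a rule with window exponent $\gamma<1$. Suppose that, for a set of $\theta_*$ of positive Lebesgue measure, its schedule on the Gaussian problem $(Q,G,\theta_*)$ is with positive probability $1/t$-annealed with constant at most $c$. Let*

$$
\rho_\gamma<r<1,\qquad 0<\kappa_0\le1,\qquad 2c\kappa_0\lambda<r .
$$

*Then there are $\kappa\in[\kappa_0,1]$ and a set of $\theta_*$ of positive measure for which the learning curve on $(\kappa Q,G,\theta_*)$ is not $O(t^{-r})$.*

The proofs are in Appendices A.1–A.4.

The exponent has a simple heuristic explanation. The mean gradient in a window of length $w$ has a squared signal-to-noise ratio of order $w|e|^2$. Once its sign is lost, the window carries information of order $(w|e|^2)^2$ only. Hence $t/w$ windows reveal the error only if $|e|^2\gtrsim(tw)^{-1/2}=t^{-\rho_\gamma}$. In the range $\rho_\gamma<2c\lambda<1$, annealing is too fast, but the rule cannot notice.

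The bad problem need not be far from the good one. Suppose a short-window rule realizes the noise-free solution $t\eta_t\to1/\lambda$, with positive probability and on a set of targets of positive measure. Then it loses a power of $t$ somewhere in $[\kappa_0,1]$, for any $\kappa_0<1/2$.

The hypothesis on the schedule can also be replaced by a hypothesis on performance.

**Corollary 2.** *Consider a rule with window exponent $\gamma<1$. Suppose that one of the following holds on the Gaussian problems $(Q,G,\theta_*)$, for one pair $(Q,G)$ and a set of $\theta_*$ of positive measure:*

- *(a) $\eta_t=O(1/t)$ with positive probability;*
- *(b) the RMS learning curve is $O(1/t)$;*
- *(c) the rates are non-increasing and the learning curve is $O(1/t)$.*

*Then for every $r>\rho_\gamma$ there are $\kappa\in(0,1]$ and a set of $\theta_*$ of positive measure for which the learning curve on $(\kappa Q,G,\theta_*)$ is not $O(t^{-r})$.*

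This has the form of a superefficiency result [1]: gaining a slowly growing factor on one problem costs a power on another. Note that the statement concerns the order of the ensemble mean. It gives no uniform lower bound on the fraction of bad runs.

Model (3) lets the Hessian vary while the gradient noise stays fixed. This matters for rules that read $g_tg_t^T$, because in a correctly specified likelihood model these matrices estimate the Hessian. For rules that read only the loss, the limit remains even in such a model.

**Corollary 3.** *For rules that depend only on past losses and the seed, Theorem 1 and Corollary 2 hold with $\rho_\gamma=1/2$ for the least squares problems*

$$
d=\tfrac12|y-Q^{1/2}\theta|^2,\qquad y\sim N(Q^{1/2}\theta_*,I),\qquad \eta_0\|Q\|\le\tfrac12 . \tag{5}
$$

Both corollaries are proved in Appendix A.5.

## 3 Adaptive Annealing Rules

### 3.1 Rules Attaining the Limit

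The upper bound needs neither a quadratic loss nor Gaussian noise. Let $\|\cdot\|_p$ denote the $L^p$ norm. We call a problem *regular* if $D$ is twice continuously differentiable, $E\nabla d=\nabla D$, and there are positive constants $\mu,L,\sigma$ such that for all $\theta$, with $e=\theta-\theta_*$,

$$
\mu I\preceq\nabla\nabla D\preceq LI,\qquad \|\nabla d-\nabla D\|_4\le\sigma(1+|e|),\qquad\|d-D\|_2\le\sigma(1+|e|)^2 .
$$

Problems (3) and (5) are regular.

**Definition 4.** Let $c,\beta>0$ and $\gamma\in[0,1]$. In the $j$-th epoch $n\le t<2n$, where $n=2^j$, use

$$
\eta_t=\min\Big(\eta_0,\frac{c_j}{n}\Big),\qquad c_{j+1}=c+\min(j,\beta Y_j),\qquad Y_j=\sqrt{n^{\rho_\gamma}\max(U_j,0)}, \tag{6}
$$

starting from $c_0=c_1=c$. The monitor $U_j$ is one of the following.

- **(L)**, for $\gamma=0$: the mean of $\ell_t$ over the epoch.
- **(W)**, for $0\le\gamma<1$: divide the epoch into windows of length $2w$, where $w=2^{\lfloor\gamma(j-1)\rfloor}$. In each window take the inner product of the mean gradients of its two halves, and average over the windows.
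- **(R)**, for $\gamma=1$: the squared length of the mean gradient over the epoch.

Each version is a rule with window exponent $\gamma$ and needs $O(m)$ memory. Only (L) uses $D_*$, and none uses $\mu$, $L$ or $\sigma$.

The monitors themselves are old. Monitor (L) is the signal in (2), (W) is a block form of Pflug's statistic, and (R) corresponds to the averaged gradient of [8, 9]. Darken and Moody [3] proposed watching a suitably scaled mean gradient, which they call the drift, to detect that the annealing constant is too small. The following theorem gives a guarantee for a rule built on that idea.

**Theorem 4.** *On every regular problem and for every $c,\beta>0$, the rules of Definition 4 satisfy*

$$
(E\Delta_t^2)^{1/2}=O\big(t^{-(1+\gamma)/2}\big),\qquad \sup_tE(t\eta_t)^4<\infty ,
$$

*and their schedules are almost surely $1/t$-annealed. If $2c\mu>\log2$, the RMS learning curve is $O(1/t)$ for every $\gamma$.*

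The proof is in Appendix A.6. The mechanism is that a large error raises $c_j$. This removes the error exponentially in $c_j$, while the fluctuation it introduces grows only like $\sqrt{c_j}$. The feedback is therefore stable for every $\beta$.

Together with Corollary 2, the theorem determines the exponent.

**Corollary 5.** *Fix $Q$ and $G$ as in Definition 2, and let $\gamma<1$. Consider the rules with window exponent $\gamma$ whose RMS learning curve is $O(1/t)$ on $(Q,G,\theta_*)$ for all $\theta_*$. The largest $r$ for which one of them has learning curve $O(t^{-r})$ on every Gaussian problem is exactly $(1+\gamma)/2$. With $\gamma=1$, rule (R) has RMS learning curve $O(1/t)$ on every regular problem.*

These statements concern the order of the learning curve. In one dimension the optimal asymptotic variance can be obtained by estimating the slope from the whole signed history, as Lai and Robbins showed [7].

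### 3.2 Reheating

Corollary 2 assumes a second moment in (b) and monotone rates in (c). One may ask whether a mean of order $1/t$ would suffice by itself. It does not.

**Theorem 6.** *There is a randomized rule depending only on past losses whose learning curve is $O(1/t)$ on every scalar least squares problem (5), that is, for $m=1$, every $\theta_*$ and every $0<Q\le1/(2\eta_0)$.*

The rule and the proof are in Appendix A.7. Once between $N$ and $N^2$, the rule returns to the rate $\eta_0$ for $O(\log N)$ steps and reads the curvature from the increase of the loss. This probe and the cooling after it cost a total excess loss of order $\log N$. A random starting time spreads that cost over about $\log N$ octaves, so it does not change the order of the mean. Every run, however, returns to the largest rate infinitely often.

## 4 Conclusion

We studied how the information available to a learning rate rule limits automatic annealing. On Gaussian quadratic problems, a rule which anneals as $1/t$ and compares gradient directions only inside disjoint windows of length $O(t^\gamma)$, $\gamma<1$, can guarantee the exponent $(1+\gamma)/2$ and no more. For loss-driven rules this exponent is $1/2$, even when the minimal loss is known.

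Thus the step from the loss to the averaged gradient in [8] has a statistical reason as well as a practical one. An averaging time proportional to $t$ gives the order $1/t$ on all regular problems, and within our class no smaller power of $t$ does so in the RMS sense. For scalar least squares the loss alone can give the order $1/t$ in the mean, but only by giving up $1/t$-annealing.

## References

[1] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24:2524–2535, 1996.

[2] K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25:463–483, 1954.

[3] C. Darken and J. Moody. Towards faster stochastic gradient search. In *Advances in Neural Information Processing Systems*, volume 4, 1992.

[4] R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. In *Advances in Neural Information Processing Systems*, volume 32, 2019.

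[5] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[6] G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

[7] T. L. Lai and H. Robbins. Adaptive design and stochastic approximation. *Annals of Statistics*, 7:1196–1221, 1979.

[8] N. Murata. A statistical study on on-line learning. In D. Saad, editor, *On-line Learning in Neural Networks*. Cambridge University Press, 1998.

[9] N. Murata, K.-R. Müller, A. Ziehe, and S. Amari. Adaptive on-line learning in changing environments. In *Advances in Neural Information Processing Systems*, volume 9, pages 599–605, 1997.

[10] S. Pesme, A. Dieuleveut, and N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. In *Proceedings of ICML*, 2020.

[11] G. Ch. Pflug. On the determination of the step size in stochastic quasigradient methods. IIASA Collaborative Paper, 1983.

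[12] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30:838–855, 1992.

[13] H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41:1410–1429, 1970.

[14] H. Sompolinsky, N. Barkai, and H. S. Seung. On-line learning of dichotomies: algorithms and learning curves. In *Neural Networks: The Statistical Mechanics Perspective*, pages 105–130. World Scientific, 1995.

## A Proofs of Lemmas and Theorems

The letter $C$ denotes finite deterministic constants which do not depend on time. We write KL for the Kullback–Leibler divergence and TV for the total variation distance.

Let $\mathcal F_t$ be generated by the seed, $e_1$, and $(\ell_i,g_i)_{i<t}$. The variables $e_t$ and $\eta_t$ are $\mathcal F_t$-measurable functions whose form does not involve $Q$. In a Gaussian problem, $(\ell_t,g_t)$ has conditional density $p_{e_t}$, where

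$$
p_e(\ell,g)=\phi_G(g-Qe)\,\phi_1\big(\ell-g^Te+\tfrac12e^TQe\big)
$$

and $\phi_G,\phi_1$ are centered normal densities. These densities are positive, so $P_Q$ and $P_{qQ}$ are equivalent on each $\mathcal F_t$. The density $p_0$ does not depend on $Q$, and $p_{-e}(\ell,g)=p_e(\ell,-g)$. Direct calculation gives

$$
\mathrm{KL}(p_{e+h}\|p_e)=\tfrac12h^T(QG^{-1}Q+G)h+\tfrac18(h^TQh)^2 . \tag{7}
$$

Let $u$ be a unit eigenvector of $Q$ with eigenvalue $\mu$, and let $x_t=u^Te_t$. For a starting time $n$, put

$$
\Pi_{n,t}=\prod_{n\le i<t}(1-\mu\eta_i),\qquad f_i=\frac{\eta_i}{\Pi_{n,i+1}},\qquad M_t=\sum_{n\le i<t}f_i\,u^T\xi_i,\qquad S_t=\sum_{n\le i<t}f_i^2 .
$$

Then

$$
x_t=\Pi_{n,t}(x_n-M_t),\qquad v_t(\mu)=\Pi_{n,t}^2\,(v_n(\mu)+S_t). \tag{8}
$$

We also use the elementary bounds

$$
e^{-4\mu s_t}\le\Pi_{1,t}^2\le v_t(\mu)\le A_t,\qquad s_t\le\sqrt{A_t\log t}\le A_t+\log t . \tag{9}
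$$

When $\gamma<1$, we have $t_{k+1}\le2t_k$ for large $k$.

### A.1 Two Auxiliary Lemmas

Fix $\rho\in(\rho_\gamma,1)$ and $a\in(0,1-\gamma)$, and put

$$
\delta=\tfrac14\min(2\rho-1-\gamma,\ 1-\gamma-a).
$$

For a large window start $n$, let $\tau\le\infty$ be the first window start $t_k\ge n$ at which

$$
|e_{t_k}|^2>t_k^{-\rho}\quad\text{or}\quad A_{t_{k+1}}>t_k^a . \tag{10}
$$

Both conditions are known at time $t_k$. By *pure noise* we mean observations that are i.i.d. with density $p_0$.

**Lemma 3.** *On an enlarged probability space there are records $\tilde Z_k$, $t_k\ge n$, with the following properties.*

*(i) If $t_k<\tau$, then $\tilde Z_k\in\{Z_k,Z_k^-\}$. Conditionally on the past at $t_k$, the law of $\tilde Z_k$ is invariant under reversal, and*

$$
P(\tilde Z_k\ne Z_k)\le Cn^{-2\delta},\qquad\sum_{t\in W_k}E|e_t|^2\le Cn^{-\delta}.
$$

*(ii) Conditionally on $\mathcal F_n$, the law of the whole sequence $(\tilde Z_k)$ is within total variation $Cn^{-\delta}$ of pure noise.*

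*Proof.* Condition on the past at $t_k<\tau$. Write $w=|W_k|$, $e=e_{t_k}$ and $\omega=\sum_{t\in W_k}\eta_t^2$. Then $\omega\le t_k^{a-1}$ and $w|e|^2\le1$.

For $t\in W_k$, the vector $e_t-e$ is Gaussian. Its mean has length at most $\|Q\||e|\sqrt{w\omega}\le C\sqrt\omega$, and its covariance has trace at most $C\omega$. Let $\nu$ be the density of $Z_k$, and let $\nu_e=p_e^{\otimes w}$. By (7) and the chain rule,

$$
\mathrm{KL}(\nu\|\nu_e)\le Cw\omega,\qquad \mathrm{KL}(\nu\|\nu_0)+\sum_{t\in W_k}E|e_t|^2\le Cw(|e|^2+\omega)\le Cn^{-4\delta}. \tag{11}
$$

Let a bar denote symmetrization under reversal, so that $\bar\nu_e=(\nu_e+\nu_{-e})/2$. We bound this mixture by the standard second moment method [5]. The Gaussian integral $\Phi(e,e')=\int p_ep_{e'}/p_0$ is analytic near the origin. It satisfies $\Phi(-e,-e')=\Phi(e,e')$ and $\Phi(e,0)=\Phi(0,e')=1$. Hence

$$
\log\Phi(e,e')=e^TJe'+O(|e|^4+|e'|^4)
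$$

for some matrix $J$, and

$$
\int\frac{\bar\nu_e^2}{\nu_0}=\frac{\Phi(e,e)^w+\Phi(e,-e)^w}{2}\le \exp(Cw|e|^4)\cosh(w\,e^TJe)\le \exp(Cw^2|e|^4).
$$

Apply the variational inequality $E_P\psi\le\mathrm{KL}(P\|P')+\log E_{P'}\exp\psi$ with $P=\bar\nu$, $P'=\bar\nu_e$ and $\psi=\log(\bar\nu_e/\nu_0)$. Since symmetrization does not increase KL, we obtain

$$
\mathrm{KL}(\bar\nu\|\nu_0)\le2\,\mathrm{KL}(\nu\|\nu_e)+Cw^2|e|^4\le C(w\omega+w^2|e|^4). \tag{12}
$$

Given $Z_k=z$, set $\tilde Z_k=z^-$ with probability $\frac12\max\{0,1-\nu(z^-)/\nu(z)\}$, and $\tilde Z_k=z$ otherwise. Then $\tilde Z_k$ has density $\bar\nu$. The probability of reversal is half the TV distance between $\nu$ and its reversal. This is at most $\mathrm{TV}(\nu,\nu_0)$, because $\nu_0$ is symmetric. Now (11) and Pinsker's inequality give (i).

For $t_k\ge\tau$, let $\tilde Z_k$ be fresh pure noise. On every path, the bounds (12) for the windows before $\tau$ sum to at most

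$$
C\sum_{n\le t<\tau}t^\gamma\eta_t^2+C\sum_{t\ge n}t^{\gamma-2\rho}\le Cn^{\gamma+a-1}+Cn^{1+\gamma-2\rho}\le Cn^{-4\delta}.
$$

For the first sum we used $A_t\le t^a$, valid for $n<t\le\tau$, on dyadic intervals. The chain rule, convexity of KL and Pinsker's inequality give (ii). □

Let $\tilde\eta$ be the schedule that the rule produces from the true records before $n$ and the records $\tilde Z_k$ afterwards. By Definition 1,

$$
\tilde\eta=\eta\ \text{ up to and including the window that starts at }\tau . \tag{13}
$$

**Lemma 4.** *Let $0<\lambda'\le\lambda$ and $v_t=v_t(\lambda')$. For every $n\ge1$ and $p\in(0,1)$, with $P_Q$-probability at least $1-p$ given $\mathcal F_n$,*

$$
|e_t|^2\le Cv_t\Big\{\frac{|e_n|^2}{v_n}+A_t+\log\frac tp\Big\}\quad\text{for all }t\ge n .
$$

*Proof.* Consider one eigendirection, with $\sigma^2=u^TGu$ and $V=v_n(\mu)$. Mixing the exponential martingales of $M_t$ over a normal law, as in [13], gives the positive martingale

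$$
(1+S_t/V)^{-1/2}\exp\frac{M_t^2}{2\sigma^2(V+S_t)},
$$

which starts at 1. With probability at least $1-p/m$ it never exceeds $m/p$. In that case

$$
M_t^2\le\sigma^2(V+S_t)\{2\log(m/p)+\log(1+S_t/V)\}.
$$

By (8) and (9), $1+S_t/V\le A_t\exp(4\mu s_t)$, whose logarithm is at most $C(A_t+\log t)$. Also $v_t(\mu)\le v_t$ and $\Pi_{n,t}^2\le v_t/v_n$, since $\mu\ge\lambda'$. Substitute these bounds in (8) and sum over an eigenbasis. □

### A.2 Proof of Lemma 1

Let $\Theta\in\mathcal F_1$ be the event that $E(|e_t|^2\mid\theta_*)\le Kt^{-r}$ for all $t$. Its probability tends to 1 as $K\to\infty$, so it suffices to work on $\Theta$.

Take $\rho\in(\rho_\gamma,r)$ and $a=1-r$ in Lemma 3, and let $b=\min(a,\delta/16)$. Fix $\epsilon\in(0,1)$. Let $T$ be a large window start, and let $n$ be the first window start not below $T^\epsilon$. We use (8) with $\mu=\lambda$. Define a set of schedules by

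$$
F=\{A_T\le n^b,\ v_T\ge n^4T^{-r}\}.
$$

Call a quantity *negligible* if it is bounded by $C$ times a negative power of $n$. We show that $P(\Theta,\eta\in F)$ is negligible.

*Step 1: the coupling lasts until $T$.* Let $B$ be the event that $A_t\le n^b$ and $|e_t|^2>t^{-\rho}$ for some $t\in[n,T]$. For $j=n,2n,4n,\dots$, consider

$$
|e_t|^2+\operatorname{tr}G\,\Big(\frac{n^b}{j}-\sum_{j\le i<t}\eta_i^2\Big),\qquad t\ge j,
$$

stopped just before the bracket becomes negative. This is a non-negative supermartingale, and it has not stopped before $t$ if $A_t\le n^b$. Since $n^b/j\le j^{-r}$, its initial mean on $\Theta$ is at most $Cj^{-r}$. The maximal inequality at level $(2j)^{-\rho}$, summed over $j$, gives $P(\Theta\cap B)\le Cn^{\rho-r}$.

Outside $B$, if either $\eta$ or $\tilde\eta$ belongs to $F$, then (10) and (13) force $\tau\ge T$. The two schedules then agree before $T$, and both belong to $F$.

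*Step 2: the error at time $n$ is not too small.* We have $x_n=x_1-\sum_{i<n}\eta_iu^Tg_i$, where the sum is a function of the seed and the observations. Shift $e_1$ by $3u/n$. For the same observations, every $e_t$ shifts by the same vector. By (7) and Pinsker's inequality, the conditional law of the observations before $n$ changes by at most $Cn^{-1/2}$ in total variation. The normal law of $e_1$ changes by at most $C/n$.

A change of variable in $e_1$ therefore gives $P(x_n\le1/n)\le P(x_n\le-2/n)+Cn^{-1/2}$. So $P(|x_n|\le1/n)$ is negligible.

From now on condition on $\mathcal F_n$, with $|x_n|>1/n$, and put $V=x_n^2+S_T$. On $F$ we have $v_n\le n^b$, so (8) gives

$$
\Pi_{n,T}^2V\ge n^{-2-b}v_T\ge n^{2-b}T^{-r}. \tag{14}
$$

By (9), we also have $\log(V/x_n^2)\le Cn^b$ on $F$. Hence $V\in[U,2U)$ for one of at most $Cn^b$ *levels* $U=2^ix_n^2$, which are known at time $n$.

*Step 3: random signs do not cancel.* Define $\tilde f_i$ and $\tilde V$ from $\tilde\eta$. For the windows in $[n,T)$, put

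$$
\tilde N_k=\sum_{i\in W_k}\tilde f_i\,u^T\tilde g_i,\qquad S^{(k)}=\sum_{i\in W_k}\tilde f_i^2,\qquad X=x_n-\sum_k\tilde N_k,\qquad R=x_n^2+\sum_k\tilde N_k^2 .
$$

Suppose first that $(\tilde Z_k)$ is exactly pure noise. Given the unordered pairs $\{\tilde Z_k,\tilde Z_k^-\}$, the schedule and all $|\tilde N_k|$ are fixed, while the signs of the $\tilde N_k$ are independent and fair. The conditional moments satisfy $EX^2=R$ and $EX^4\le3R^2$. By the Paley–Zygmund inequality, $X^2\ge R/2$ with conditional probability at least $1/12$.

Given the earlier windows, $\tilde N_k$ is $N(0,\sigma^2S^{(k)})$, where $\sigma^2=u^TGu$. Thus, for $h>0$,

$$
E\Big[\exp\Big(-h\sum_k\tilde N_k^2\Big)\prod_k(1+2h\sigma^2S^{(k)})^{1/2}\Big]=1 .
$$

Take $h=n^{\delta/4}/U$. If $\tilde V\ge U$ and $R<n^{-\delta/4}U$, then $\sum_kS^{(k)}\ge U/2$, and the integrand is at least $\sigma n^{\delta/8}/3$. This event therefore has probability at most $Cn^{-\delta/8}$.

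Summing over the levels, we find that the event $H=\{\tilde\eta\in F,\ X^2\ge n^{-\delta/4}\tilde V/4\}$ satisfies

$$
P(H)\ge\tfrac1{12}P(\tilde\eta\in F)-Cn^{-\delta/16}. \tag{15}
$$

By Lemma 3(ii), the same inequality holds for the actual law of $(\tilde Z_k)$.

*Step 4: return to the true error.* Let $N_k=\sum_{i\in W_k}f_iu^T\xi_i$. For $t_k<\tau$,

$$
\tilde N_k=\pm\Big(N_k+\lambda\sum_{i\in W_k}f_ix_i\Big),
$$

with the minus sign only when the record is reversed. Both $N_k$ and $\tilde N_k$ have conditional mean zero, and $N_k$ is conditionally Gaussian. Lemma 3(i) and the Cauchy–Schwarz inequality give, conditionally on the past,

$$
E(N_k-\tilde N_k)^2\le8E(N_k^2;\tilde Z_k\ne Z_k)+2\lambda^2S^{(k)}\sum_{i\in W_k}Ex_i^2\le Cn^{-\delta}S^{(k)} .
$$

For a level $U$, sum $N_k-\tilde N_k$ over the windows with $t_k<\min(\tau,T)$ and $\sum_{l\le k}S^{(l)}\le2U$. These conditions are predictable, so the sum has second moment at most $Cn^{-\delta}U$. By Chebyshev's inequality, outside an event of probability $Cn^{b-\delta/2}$, its square is at most $n^{-\delta/2}U$ for every level.

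On $H\setminus B$ and outside this event, (8) and (14) give

$$
x_T^2\ge\Pi_{n,T}^2V\big(\tfrac12n^{-\delta/8}-n^{-\delta/4}\big)^2\ge nT^{-r}
$$

for large $n$. Now remove the conditioning. Markov's inequality gives $P(\Theta,\ x_T^2\ge nT^{-r})\le K/n$. Together with (15) and Steps 1 and 2, this shows that $P(\Theta,\eta\in F)$ is negligible.

*Step 5: conclusion.* Let $T_j$ be the last window start not exceeding $2^j$. By the Borel–Cantelli lemma, almost surely on $\Theta\cap\{A_t=t^{o(1)}\}$, we have $v_{T_j}\le16T_j^{4\epsilon-r}$ for large $j$. For $T_j\le t\le T_{j+1}$, recursion (4) gives $v_t\le v_{T_j}+A_t/T_j$. Letting $\epsilon\to0$ along a sequence completes the proof. □

### A.3 Proof of Lemma 2

Write $v_t=v_t(q\lambda)$, and choose $\rho$ and $a$ in Lemma 3 with $\rho+2a<r$. After shrinking $\mathcal E$, while keeping its probability positive, we may assume that there is a deterministic $n_0$ such that all its schedules satisfy

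$$
A_{2t}\le t^a,\qquad v_t\le t^{-\rho-2a}\qquad(t\ge n_0).
$$

Consider the event

$$
H_n=\big\{P_Q(\eta\in\mathcal E\mid\mathcal F_n)\ge\tfrac12,\ \ |e_n|^2\le n^av_n\big\}\in\mathcal F_n .
$$

By Lévy's zero-one law, and by Lemma 4 started at time 1, almost every point of $\{\eta\in\mathcal E\}$ belongs to $H_n$ for all large $n$. So for every sufficiently large window start $n$ we have $P_Q(H_n)>0$, and hence $P_{qQ}(H_n)>0$.

The following argument applies on $H_n$ under either $P_Q$ or $P_{qQ}$. Use Lemma 4 with $\lambda'=q\lambda$ and $p=1/n$. Outside an event of conditional probability $1/n$, every $t\ge n$ with $A_t\le t^a$ and $v_t\le t^{-\rho-2a}$ satisfies $|e_t|^2\le t^{-\rho}$. Outside that event, if either $\eta$ or $\tilde\eta$ belongs to $\mathcal E$, then (10) and (13) force $\tau=\infty$ and $\eta=\tilde\eta$.

By Lemma 3(ii), the conditional probability of $\{\eta\in\mathcal E\}$ is therefore within $Cn^{-\delta}$ of the probability that the rule produces a schedule in $\mathcal E$ when fed pure noise from time $n$ on. The latter is the same function of the past for $Q$ and for $qQ$. Thus $P_{qQ}(\eta\in\mathcal E\mid\mathcal F_n)\ge1/4$ on $H_n$ for large $n$. □

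### A.4 Proof of Theorem 1

Let $\mathcal A$ be the set of $1/t$-annealed schedules with constant at most $c$. By assumption, $P_Q(\eta\in\mathcal A)>0$.

On $\mathcal A$ we have $\sum\eta_t^2<\infty$. Since $-y-y^2\le\log(1-y)\le-y$ for $0\le y\le1/2$, the ratio of $\Pi_{i,t}$ to $\exp\{-\mu(s_t-s_i)\}$ is bounded above and below, uniformly in $i\le t$. Applying Hölder's inequality to

$$
v_t(\mu)=\Pi_{1,t}^2+\sum_{i<t}\eta_i^2\,\Pi_{i+1,t}^2,
$$

we obtain, for each schedule in $\mathcal A$ and $0<q\le1$,

$$
v_t(q\mu)=O\big(v_t(\mu)^q\big). \tag{16}
$$

Suppose the conclusion is false. Then Lemma 1 applies to $\kappa Q$ for every $\kappa\in[\kappa_0,1]$. If $\kappa_0<1$, choose an integer $J$ so large that $q=\kappa_0^{1/J}$ satisfies $qr>\rho_\gamma$, and fix $r'\in(\rho_\gamma,qr)$.

Assume $P_{\kappa Q}(\eta\in\mathcal A)>0$ for $\kappa=q^j$, $j<J$. By Lemma 1 and (16), $v_t(q\kappa\lambda)=O(t^{-r'})$ holds $P_{\kappa Q}$-almost surely on $\mathcal A$. Lemma 2, applied to the schedules in $\mathcal A$ with this property, gives $P_{q\kappa Q}(\eta\in\mathcal A)>0$. By induction, $P_{\kappa_0Q}(\eta\in\mathcal A)>0$. For $\kappa_0=1$ this is the assumption.

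Lemma 1 now provides a schedule in $\mathcal A$ with $v_t(\kappa_0\lambda)\le t^{-r+o(1)}$. But every schedule in $\mathcal A$ satisfies

$$
v_t(\kappa_0\lambda)\ge\Pi_{1,t}^2\ge t^{-2c\kappa_0\lambda-o(1)}
$$

along a subsequence. This contradicts $2c\kappa_0\lambda<r$. □

### A.5 Proofs of Corollaries 2 and 3

For Corollary 2 it suffices to show that the schedule is $1/t$-annealed with positive probability for each of the given targets. A countable union then provides a common bound $c$, and Theorem 1 applies with small $\kappa_0$. The claim for $r\ge1$ follows from that for $r<1$.

Case (a) is immediate. For the other cases we use

$$
\eta_t^2\operatorname{tr}G\le E(|e_{t+1}|^2\mid\mathcal F_t)-|e_t|^2+2\|Q\|\eta_t|e_t|^2 . \tag{17}
$$

In case (b), bound the last term by $\frac12\eta_t^2\operatorname{tr}G+C|e_t|^4$. Summation gives $E\sum_{n\le t<2n}\eta_t^2\le C/n$, and so

$$
EA_t=O(\log t). \tag{18}
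$$

Markov's inequality and the Borel–Cantelli lemma at dyadic times give $A_t=O(\log^3t)$ almost surely. Fatou's lemma and (9) give $\liminf s_t/\log t<\infty$. Thus (18) implies almost sure $1/t$-annealing.

In case (c), multiply (17) by $\omega_t=1/(\eta_t+1/n)$, which is predictable, non-decreasing and at most $n$. Summation by parts gives

$$
\operatorname{tr}G\;E\sum_{n\le t<2n}\omega_t\eta_t^2\le nE|e_{2n}|^2+2\|Q\|\sum_{n\le t<2n}E|e_t|^2\le C .
$$

Since $\omega_t\eta_t^2\ge\eta_t-1/n$, we get $E\sum_{n\le t<2n}\eta_t\le C$. Hence $Es_t=O(\log t)$, and the annealing constant is finite by Fatou's lemma. Monotonicity gives $E(n\eta_{2n})\le C$. The Borel–Cantelli lemma at dyadic times then gives $t\eta_t=O(\log^2t)$ almost surely, so $A_t=t^{o(1)}$. □

For Corollary 3, put $e'_t=Q^{-1/2}e_t$ and $h_t=Q^{1/2}\theta_t-y_t$. Then

$$
e'_{t+1}=e'_t-\eta_th_t,\qquad h_t=Qe'_t+\xi_t,\qquad\ell_t=\tfrac12(|h_t|^2-m), \tag{19}
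$$

with i.i.d. $\xi_t\sim N(0,I)$. Thus $e'_t$ and $h_t$ are the error and gradient of a Gaussian problem with matrices $(Q,I)$. The loss-driven rule becomes a unit-window rule for that problem, in a way that does not depend on $Q$. The map $e_1\mapsto e_1'$ preserves sets of positive measure, and $|e_t|$ is comparable to $|e'_t|$. □

### A.6 Proof of Theorem 4

Write $\rho=\rho_\gamma$, $n=2^j$ and $X_j=n^{\rho/2}|e_n|$. All iterates have finite fourth moments, so it suffices to consider large $j$. The rate in epoch $j$ is then $\eta=c_j/n\in[c/n,(c+j)/n]$.

For random vectors with $E(B\mid A)=0$, expansion gives $E|A+B|^4\le E(|A|^4+8|A|^2|B|^2+3|B|^4)$. Hence

$$
\|A+B\|_4^2\le\|A\|_4^2+4\|B\|_4^2 . \tag{20}
$$

*One epoch.* Condition on $\mathcal F_n$. Put $\nu=1+|e_n|$ and $h(y)=\nabla D(\theta_*+y)$. Let $y_t$ be the noise-free path, defined by $y_n=e_n$ and $y_{t+1}=y_t-\eta h(y_t)$. This update map is $(1-\mu\eta)$-Lipschitz and fixes 0. So $|y_t|$ is non-increasing, and $|y_{2n}|\le e^{-\mu c_j}|e_n|$.

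For $\varepsilon_t=e_t-y_t$, inequality (20) gives

$$
\|\varepsilon_{t+1}\|_4^2\le(1-\mu\eta)^2\|\varepsilon_t\|_4^2+4\eta^2\sigma^2(\nu+\|\varepsilon_t\|_4)^2\le(1-\mu\eta)\|\varepsilon_t\|_4^2+8\eta^2\sigma^2\nu^2 .
$$

Therefore

$$
\|\varepsilon_t\|_4\le C\nu\sqrt\eta\qquad(n\le t\le2n). \tag{21}
$$

We write $R_j$ for any non-negative variable whose conditional $L^4$ norm is at most $C\sqrt{c_j}+o(1)X_j$, with deterministic $o(1)$. Both $\nu\sqrt{c_j}$ and $n^{\rho/2}|\varepsilon_t|$ are of this type. We claim that each monitor satisfies

$$
C^{-1}n^{\rho/2}|y_{2n}|-R_j\le Y_j\le CX_j+R_j . \tag{22}
$$

*Monitor (L).* The difference between $U_j$ and the epoch mean of $\Delta_t$ is an average of martingale differences, with $L^2$ norm at most $C\nu^2n^{-1/2}$. As $\rho=1/2$, it changes $Y_j$ by a term of type $R_j$. Let $\bar\varepsilon$ be the root mean square of $|\varepsilon_t|$ over the epoch, which also obeys (21). The square root of the mean of $\Delta_t$ lies between $\sqrt{\mu/2}\,(|y_{2n}|-\bar\varepsilon)$ and $\sqrt{L/2}\,(|e_n|+\bar\varepsilon)$. This proves (22).

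*Monitor (R).* By (20) and (21), the mean gradient differs from the mean $\bar h$ of $h(y_t)$ by at most $C\nu\sqrt\eta$ in $L^4$. We have $\bar h=(y_n-y_{2n})/c_j$ and $|y_n|\ge(1+\mu c_j)|y_{2n}|$. Hence $\mu|y_{2n}|\le|\bar h|\le L|e_n|$, which proves (22).

*Monitor (W).* Write the two half-window means as $h'+\varepsilon'+\xi'$ and $h''+\varepsilon''+\xi''$. The three terms are the means of $h(y_t)$, of $h(e_t)-h(y_t)$, and of the gradient noise. Their $L^4$ norms are at most $L|e_n|$, $C\nu\sqrt\eta$ and $C\nu/\sqrt w$.

In a window starting at $s$ we have $|y_t-y_s|\le2w\eta L|y_s|$, and $w\eta\to0$. Hence

$$
\tfrac12\mu^2|y_{2n}|^2\le h'\cdot h''\le L^2|e_n|^2 .
$$

The terms of the inner product that contain $\varepsilon'$ or $\varepsilon''$ have $L^2$ norm at most

$$
C\nu\sqrt\eta\,\big(|e_n|+\nu\sqrt\eta+\nu/\sqrt w\big). \tag{23}
$$

The remaining terms $h'\cdot\xi''+\xi'\cdot h''+\xi'\cdot\xi''$ are martingale differences across the $n/(2w)$ windows. Their average has $L^2$ norm at most $C\nu n^{-1/2}(|e_n|+\nu/\sqrt w)$, which is also bounded by (23).

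Since $w\asymp n^\gamma$, the product of (23) and $n^\rho$ is at most $C(\nu\sqrt{c_j}+n^{(\rho-1)/2}X_j)^2$. Here $\rho<1$, so taking square roots proves (22).

*The feedback.* From (21) and (22),

$$
X_{j+1}\le\sqrt2\,e^{-\mu c_j}X_j+R_j,\qquad X_{j+1}\le CY_j+R_j . \tag{24}
$$

Since $c_{j+1}\ge\min(j,\beta Y_j)$ and $Y\exp(-\mu\beta Y)$ is bounded, the second inequality gives

$$
e^{-\mu c_{j+1}}X_{j+1}\le e^{-\mu j}X_{j+1}+C+R_j .
$$

Now take unconditional norms $x_j=\|X_j\|_4$ and $k_j=\|c_j\|_4$. The first inequality of (24) at $j+1$, and the upper bound in (22), give

$$
\begin{aligned}
x_{j+2}&\le C\big(1+\sqrt{k_j}+\sqrt{k_{j+1}}\big)+o(1)(x_j+x_{j+1}),\\
k_{j+1}&\le C\big(1+x_j+\sqrt{k_j}\big).
\end{aligned}
$$

Let $\bar x$ and $\bar k$ be the maxima of these sequences up to any given index. Then $\bar k\le C(1+\bar x)$ and $\bar x\le C(1+\sqrt{\bar k})+\bar x/2$, with $C$ independent of that index. So both sequences are bounded.

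By (21), $\|e_t\|_4=O(t^{-\rho/2})$ at all times, and $\Delta_t\le L|e_t|^2/2$ gives the first claim. Boundedness of $k_j$ gives $\sup_tE(t\eta_t)^4<\infty$. This implies (18), and hence almost sure $1/t$-annealing.

Finally, by (21), the numbers $x'_j=\sqrt n\,\|e_n\|_4$ satisfy

$$
x'_{j+1}\le(\sqrt2\,e^{-\mu c}+o(1))\,x'_j+C\sqrt{k_j}.
$$

They are bounded if $2c\mu>\log2$. Using (21) inside the epochs gives the last claim. □

### A.7 Proof of Theorem 6

We use the form (19) with $Q=\lambda$, and write $x_t=e'_t$. The rule observes $h_t^2=2\ell_t+1$. Put $\alpha=\lambda\eta_0\in(0,1/2]$.

*The rule.* For $j\ge2$ let $N_j=2^{2^j}$. Draw independent integer times $\tau_j\in[N_j,N_{j+1}/2)$ with $P(\tau_j=t)$ proportional to $1/t$. Before $\tau_2$ use the rate $\eta_0$.

From $\tau_j$, use the rate $\eta_0$ for $L_j$ steps. Here $L_j$ is the smaller of $N_j$ and the first $l$ such that

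$$
H_l:=\Big(\sum_{\tau_j\le t<\tau_j+l}h_t^2\Big)^{1/2}\ge\sqrt l+23\sqrt{\log N_j}.
$$

This probe ends before $N_{j+1}$. At the $s$-th step after it, until $\tau_{j+1}$, use the rate

$$
\eta_0\min\Big(1,\frac{\sqrt{L_j/\log N_j}}{s}\Big).
$$

*A moment bound.* Let $\chi=\lambda/(4\eta_0)$ and $y=\lambda\eta_t$. Since $2\chi\eta_t^2\le y/2$, a Gaussian integral and convexity give

$$
E\big(\exp(\chi x_{t+1}^2)\mid\mathcal F_t\big)\le \exp\big((1-y)\chi x_t^2+y/2\big)\le \exp(\chi x_t^2)+1 .
$$

Hence, for every value of the seed,

$$
E\exp(\chi x_t^2)\le Ct . \tag{25}
$$

*Length of a probe.* Fix the seed, write $N=N_j$, and imagine that the probe continues indefinitely. Given the past at $\tau_j$, the vector of its first $l$ residuals is a fixed vector plus $\Gamma\xi$, with $\xi$ standard normal. The fixed vector has length at most $|x_{\tau_j}|\sqrt{\lambda/\eta_0}$. The matrix $\Gamma$ is the identity minus a convolution with weights $\alpha(1-\alpha)^i$, so $\|\Gamma\|\le2$.

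The residual with index $i\ge0$ has variance $1+\frac{\alpha}{2-\alpha}\{1-(1-\alpha)^{2i}\}$. Therefore

$$
l(1+\alpha/2)-1\le E|\Gamma\xi|^2\le l(1+\alpha).
$$

The function $|\Gamma\xi|$ is 2-Lipschitz. By the Gaussian Poincaré and concentration inequalities, its variance is at most 4, and it deviates from its mean by more than $11\sqrt{\log N}$ with probability at most $2N^{-13}$. By (25), the fixed vector is longer than $8\sqrt{\log N}$ with probability at most $CN^{-12}$.

Thus, with probability at least $1-CN^{-12}$, for all $l\le N$,

$$
\frac\alpha5\sqrt l-22\sqrt{\log N}\le H_l-\sqrt l\le\frac\alpha2\sqrt l+22\sqrt{\log N}.
$$

For large $j$ it follows that the event

$$
\mathcal G_j=\{4\alpha^{-2}\log N\le L_j\le L^*\},\qquad L^*=\lceil(225/\alpha)^2\log N\rceil,
$$

has probability at least $1-CN^{-12}$. This event is known at the end of the probe.

*The learning curve.* By (25), the second moment after $l$ steps of the continued probe is at most $Cm_l$, where $m_l=1+(1-\alpha)^{2l}\log N$.

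On $\mathcal G_j$, the rates after the probe satisfy $\lambda\eta=\min(\alpha,\hat c/s)$ with $2\le\hat c\le C$. They are fixed when the probe ends. If it ends at the point $x$, the second moment recursion bounds the conditional second moment $k$ steps later by $Cx^2(1+k)^{-2}+C(1+k)^{-1}$. Summing over the possible values of $L_j$, we obtain for $\tau_j\le t<\tau_{j+1}$

$$
E(x_t^2;\mathcal G_j)\le C\psi(t-\tau_j),\qquad \psi(s)=\sum_{0\le l\le\min(s,L^*)}\frac{m_l}{(1+s-l)^2}+\frac1{1+\max(s-L^*,0)} .
$$

The term $l=s$ also covers a probe that is still running.

Fix a large $t$, with $N_i\le t<N_{i+1}$. The latest probe has index $j\in\{i-1,i\}$, and $N_j\le t\le N_j^4$ for both values. For each of them,

$$
\sum_{s\le t}\psi(s)\le C\log t,\qquad \psi(s)\le\frac Ct\ \ (s\ge t/2),\qquad P(\tau_j=t')\le\frac{C}{t\log t}\ \ (t'\ge t/2).
$$

Averaging over the seed therefore bounds the contribution of $\mathcal G_j$ by $C/t$. By (25) and the Cauchy–Schwarz inequality, the complement contributes at most $C(tN_j^{-12})^{1/2}\le C/t$. Hence $Ex_t^2=O(1/t)$, and $\Delta_t=\lambda^2x_t^2/2$ completes the proof. □
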